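# RESIDUALS AND LIMIT SETS OF AN EXPLICIT ALGORITHM WITH VANISHING STEPS FOR PSEUDOCONTRACTIONS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a Lipschitz pseudocontraction of a compact convex set $C\subset\mathbb R^d$ with $0\in C$. We study the algorithm $x_{n+1}=(1-\alpha_n-\delta_n)x_n+\delta_nTx_n$ when $\delta_n\to0$, $\sum\delta_n=\infty$ and $\alpha_n=o(\delta_n^2)$. This includes Mann's algorithm, and the iterates may diverge. We prove that the residuals $\|x_n-Tx_n\|$ have a limit, not necessarily zero, for all $C$, $T$ and $x_0$ if and only if $d\le5$ or $\sum\delta_n^2<\infty$. For $2\le d\le5$ and $\sum\delta_n^2=\infty$ we also determine all possible limit sets of the iterates. They are the continua on which a nontrivial one-parameter group of rotations of $\mathbb R^d$ acts with constant, possibly zero, speed.

*Mathematics Subject Classification*: 47H05, 47J26, 37B35.

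*Key words and phrases*: Pseudocontraction, Explicit algorithm, Mann's algorithm, Residual, Limit set, Morse–Sard theorem.

## 1. Introduction

Let $C$ be a compact convex subset of $\mathbb R^d$ and let $T:C\to C$. Mann's algorithm [1] is the recursion

$$x_{n+1}=(1-\delta_n)x_n+\delta_nTx_n,\quad n\ge0. \tag{1.1}$$

Under mild conditions on the steps $\delta_n$, it finds a fixed point of every nonexpansive mapping. This is false for Lipschitz pseudocontractions, as Chidume and Mutangadura [2] showed with a mapping of the unit disc. Assuming $0\in C$, Yao, Colao, Marino and Xu [3, (3.17)] considered the regularized recursion

$$x_{n+1}=(1-\alpha_n-\delta_n)x_n+\delta_nTx_n,\quad n\ge0, \tag{1.2}$$

which is the explicit counterpart of their implicit algorithm for the minimum-norm fixed point. They showed that the same planar mapping defeats (1.2) when $\alpha_n\to0$ and $\delta_n\to1$. Convergence does hold for suitable slowly varying parameters with $\delta_n^2=o(\alpha_n)$; see Bruck [4] and Chidume and Zegeye [5].

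The counterexamples do not tell us what a divergent sequence can do. We study this when the steps vanish and the regularization is too weak to force convergence:

$$\delta_n>0,\quad \alpha_n\ge0,\quad \alpha_n+\delta_n<1,\qquad \delta_n\to0,\quad \sum_n\delta_n=\infty,\quad \alpha_n=o(\delta_n^2). \tag{1.3}$$

Mann's algorithm is the case $\alpha_n=0$, in which the position of the origin is irrelevant. We ask two questions. Which sets occur as the set $\Omega$ of cluster points of $(x_n)$? Does at least the residual $\|x_n-Tx_n\|$ converge? The second question is suggested by the flow $\dot u=Tu-u$, along which the residual is nonincreasing.

The closest earlier results concern this flow. Dafermos and Slemrod [6] proved that a contraction semigroup acts by isometries on its limit sets. Square summable steps are the classical setting in which discrete schemes behave like the flow (see [7]), and we regard that case of our results as known in substance. For general vanishing steps, $\Omega$ is internally chain transitive for the flow (Benaïm [8]). However, every invariant continuum of a rotation group is internally chain transitive, so this answers neither question.

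We prove the following under (1.3).

- If $d\le5$ or $\sum\delta_n^2<\infty$, the residuals converge for every continuous pseudocontraction (Theorem 3.4).
- If $2\le d\le5$ and $\sum\delta_n^2=\infty$, the limit sets for Lipschitz pseudocontractions are exactly the continua on which a nontrivial one-parameter rotation group acts with constant speed (Theorem 5.2). In the plane these are the points and the circles.
- If $d\ge6$ and $\sum\delta_n^2=\infty$, the residuals diverge for some Lipschitz pseudocontraction of the unit ball and some initial point (Theorem 6.2).

On the time scale $\sum\delta_n$, the iterates rotate. On the slower scale $\sum\delta_n^2$, they perform a projected gradient ascent of the squared speed of rotation. The residual can therefore oscillate only through critical values of the speed, and such values can fill an interval only when $d\ge6$.

Several ingredients are borrowed. Second-order corrections to the flow are used for minimax algorithms by Lu [9], and our passage to the limit follows Bénilan's integral solutions [10]. The use of critical values follows [8, Section 6], and Lemma 4.2 adapts Conley's criterion for attractors [11]. The failure of the Morse–Sard property goes back to Whitney [12]. Ferry [13] found its dependence on the dimension for distance functions, and Ríos-Zertuche [14] used it against the nonconvex subgradient method. Nested convex sets serve to build counterexamples in Bolte and Pauwels [15].

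Section 2 collects preliminaries, and Section 3 proves convergence of the residuals. Section 4 develops a method for steering the iterates. It is applied to limit sets in Section 5 and to dimension six in Section 6.

We use the following notation:

- $Fix(T)$ is the set of fixed points of $T$;
- $P_D$ and $N_D$ are the metric projection and the normal cone of a closed convex set $D$;
- $d_H$ is the Hausdorff distance.

## 2. Preliminaries

A mapping $T:C\to C$ is a *pseudocontraction* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ for $x,y\in C$, that is, if $I-T$ is monotone. A *continuum* is a nonempty compact connected set.

Given a skew-symmetric matrix $S$, we put

$$Q=-S^2,\qquad f(x)=\|Sx\|^2=\langle Qx,x\rangle,\qquad G=\overline{\{e^{tS}:t\in\mathbb R\}}.$$

Thus $G$ is a torus of orthogonal matrices commuting with $S$. The following notions refer to $S$.

- A set is *invariant* if it is invariant under $G$. It is *admissible* if it is also nonempty, compact and convex.
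- A point $y$ of an admissible set $D$ is *critical* if $Qy\in N_D(y)$, that is,
$$\langle Sy,Sq\rangle\le\|Sy\|^2,\quad q\in D. \tag{2.1}$$
- An *ascent curve* of $D$ is a Lipschitz map $y$ from an interval into $D$ such that $Qy-\dot y\in N_D(y)$ almost everywhere.

Along an ascent curve, the normal vector $Qy-\dot y$ is orthogonal to $\dot y$ almost everywhere. Hence

$$(f\circ y)'=2\|\dot y\|^2. \tag{2.2}$$

By monotonicity of $N_D$ and Gronwall's inequality, two ascent curves satisfy

$$\|y_1(s')-y_2(s')\|\le e^{\|Q\|(s'-s)}\|y_1(s)-y_2(s)\|,\quad s\le s'. \tag{2.3}$$

**Lemma 2.1.** *If $y$ is an ascent curve on $(-\infty,0]$, then $\dot y(s)\to0$ as $s\to-\infty$ outside a null set, and every cluster point of $y$ at $-\infty$ is critical.*

*Proof.* Applying (2.3) to $y$ and its translates gives $\|\dot y(s)\|^2\le e^{2\|Q\|}\int_{s-1}^s\|\dot y\|^2$. This tends to zero by (2.2). The second assertion follows because $N_D$ has closed graph. ∎

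The next lemma is standard.

**Lemma 2.2.** *If $u_n\ge0$, $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $u_{n+1}\le(1-\gamma_n)u_n+\gamma_ns_n$, then $\limsup u_n\le\limsup s_n$.*

The dimension enters through the following two facts. The first is a special case of Assouad's construction of generalized von Koch curves.

**Lemma 2.3** ([16, Section 4]). *There are a continuous map $w:[0,1]\to\mathbb R^4$ and $c>0$ such that $\|w(s)-w(t)\|\ge c|s-t|^{2/5}$ for all $s,t$.*

The second is a known form of the Morse–Sard theorem (cf. Bates [17]). We include its short proof.

**Lemma 2.4.** *Let $E\subset\mathbb R^2$ and let $r:E\to\mathbb R$ satisfy $|r(a)-r(b)|\le M\|a-b\|^2$. Then $r(E)$ has measure zero.*

*Proof.* We may assume that $E$ is compact. The points of $E$ that are not density points can be covered by squares of arbitrarily small total area, so their image is null.

Let $a$ be a density point and let $N\in\mathbb N$. If $b\in E$ is close enough to $a$, every point of $[a,b]$ lies within $\|a-b\|/N$ of $E$. Passing from $a$ to $b$ in $N$ steps in $E$ gives $|r(a)-r(b)|\le9M\|a-b\|^2/N$. Thus $a$ lies in a dyadic square of side at most $1$ on which the oscillation of $r$ is at most $36M/N$ times the area. The maximal squares of this kind are disjoint and lie in a fixed bounded set. The image of the density points therefore has outer measure $O(1/N)$. ∎

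## 3. The Residuals and Their Convergence

In this section $C\subset\mathbb R^d$ is compact and convex, $0\in C$, $T:C\to C$ is a continuous pseudocontraction, and $A=I-T$. We first describe the fast motion.

**Lemma 3.1.** *Let $(x_n)$ be generated by (1.2) under (1.3). Then $\Omega$ is a continuum. There are $p\in Fix(T)$ and a skew-symmetric $S$ such that $\Omega-p$ is invariant and $Aq=S(q-p)$ for $q\in\Omega$. Moreover,*

$$\langle Ax-S(x-p),x-q\rangle\ge0,\quad x\in C,\ q\in\operatorname{conv}\Omega. \tag{3.1}$$

*Proof.* Since $x_{n+1}-x_n\to0$, the set $\Omega$ is a continuum. Interpolate the iterates linearly at the times $\sum_{i<n}\delta_i$. As $x_{n+1}=x_n-\delta_n(Ax_n+o(1))$, the Arzelà–Ascoli theorem gives a solution $u:\mathbb R\to\Omega$ of $\dot u=-Au$ through each point of $\Omega$.

By monotonicity, the distance between two solutions is nonincreasing. The time-$t$ maps $\varphi_t:\Omega\to\Omega$, $t\ge0$, are therefore well defined, nonexpansive and onto. Since $\Omega$ is compact, they are isometries [18, Theorem 1.6.15].

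Each $\varphi_t$ extends uniquely to an affine isometry of the affine hull of $\Omega$. It fixes the center $p\in\operatorname{conv}\Omega$ of the smallest ball containing $\Omega$. The extensions form a continuous semigroup, so $\varphi_t(q)=p+e^{-tS}(q-p)$ with $S$ skew-symmetric on $\operatorname{span}(\Omega-p)$. Put $S=0$ on the orthogonal complement. Differentiation gives $Aq=S(q-p)$ on $\Omega$.

The map $A-S(\cdot-p)$ is monotone and vanishes on $\Omega$, which yields (3.1). Finally, take $q=p$ and $x=(1-h)p+hTp$ in (3.1), divide by $h$, and let $h\to0^+$. We obtain $Ap=0$. ∎

To describe the slow motion, fix $S$ and an admissible set $D$. A finite or infinite sequence $(x_n)$ is a *$\sigma$-chain for $D$* if

$$x_{n+1}=x_n-\delta_n(Sx_n+b_n)+\delta_n^2e_n$$

for some positive numbers $\delta_n$ and vectors $b_n,e_n$ such that

$$\langle b_n,x_n-q\rangle\ge0\quad(q\in D),\qquad \max\{\delta_n,\|b_n\|,\|e_n\|,\operatorname{dist}(x_n,D)\}\le\sigma .$$

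An infinite sequence is an *asymptotic chain* if these conditions hold with numbers $\sigma_n\to0$ in place of $\sigma$. By Lemma 3.1, the shifted iterates $x_n-p$ form an asymptotic chain for $\operatorname{conv}\Omega-p$.

For a finite chain $x_0,\dots,x_m$, put

$$t_n=\sum_{i<n}\delta_i,\qquad \tau_n=\frac12\sum_{i<n}\delta_i^2,\qquad \ell=\tau_m .$$

Its *slow path* equals $e^{t_nS}x_n$ on $[\tau_n,\tau_{n+1})$, equals $x_0$ on $(-\infty,0)$, and equals $e^{t_mS}x_m$ on $[\ell,\infty)$. We call $\ell$ its *duration*.

**Lemma 3.2.** *Let $D_j\to D$ be admissible sets converging in $d_H$, and let $\sigma_j\to0$. Let $y_j$ be the slow path of a $\sigma_j$-chain for $D_j$, of duration $\ell_j$. Along a subsequence, $\ell_j\to\ell\in[0,\infty]$, and $y_j$ and $y_j(\ell_j+\cdot)$ converge locally uniformly to continuous functions. These are ascent curves of $D$ on $[0,\ell]\cap\mathbb R$ and $[-\ell,0]\cap\mathbb R$, respectively.*

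*Proof.* All the chains lie in one bounded set. Taylor's formula gives, uniformly,

$$e^{\delta_nS}x_{n+1}=x_n-\delta_nb_n+\tfrac12\delta_n^2Qx_n+O(\sigma_j\delta_n^2).$$

Hence, for $q\in D_j$,

$$\|e^{\delta_nS}x_{n+1}-q\|^2\le\|x_n-q\|^2+\delta_n^2\langle Qx_n,x_n-q\rangle+O(\sigma_j\delta_n^2).$$

Replace $q$ by $e^{-t_nS}q\in D_j$ and sum. For $0\le s\le s'\le\ell_j$ we get

$$\|y_j(s')-q\|^2-\|y_j(s)-q\|^2\le2\int_s^{s'}\langle Qy_j,y_j-q\rangle+O\big(\sigma_j(1+s'-s)\big). \tag{3.2}$$

The choice $q=P_{D_j}y_j(s)$ shows that $\|y_j(s')-y_j(s)\|^2=O(s'-s+\sigma_j)$. The Arzelà–Ascoli argument now gives continuous limits with values in $D$.

Let $y$ be either limit. On the stated interval it satisfies (3.2), without the error term, for all $q\in D$. Take $q=y(s)$ and put $\mu=\max_{[s,s']}\|y-y(s)\|$. Then $\mu^2\le2(s'-s)\mu\max_{x\in D}\|Qx\|$, so $y$ is Lipschitz. Differentiating the inequality gives $\langle Qy-\dot y,q-y\rangle\le0$ for all $q\in D$, almost everywhere. ∎

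**Lemma 3.3.** *Let $(x_n)$ be an asymptotic chain for $D$, with set of cluster points $\Omega$.*

(a) *Every number strictly between $\liminf f(x_n)$ and $\limsup f(x_n)$ is the value of $f$ at a critical point in $G\Omega$.*

(b) *If $\sum\delta_n^2=\infty$ and $f(x_n)$ converges, every point of $\Omega$ is critical.*

(c) *If $\sum\delta_n^2<\infty$, then $e^{t_nS}x_n$ converges.*

*Proof.* (a) Let $\liminf f(x_n)<a<b<\limsup f(x_n)$. Choose $n_j\to\infty$ and $m_j>n_j$ with

$$f(x_{n_j})\ge b>f(x_n)\quad(n_j<n\le m_j),\qquad f(x_{m_j})\le a .$$

Then $f(x_{n_j})\to b$. Lemma 3.2, applied to these pieces, gives an ascent curve with $y(0)\in G\Omega$, $f(y(0))=b$ and $f\circ y\le b$. By (2.2) it is constant. If $\ell$ were finite, we would have $f(y(\ell))\le a$. Thus $\ell=\infty$, and $y(0)$ is critical.

(b) Apply Lemma 3.2 to pieces whose initial points tend to the given cluster point and whose durations tend to infinity. The limit curve is constant by (2.2).

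(c) Apply Lemma 3.2 to arbitrary pieces whose initial indices tend to infinity. Here $\ell=0$, so the sequence is Cauchy. ∎

We can now prove our first main result.

**Theorem 3.4.** *Let $C\subset\mathbb R^d$ be compact and convex with $0\in C$, and let $T:C\to C$ be a continuous pseudocontraction. Assume (1.3) and one of the following:*

(i) $d\le5$;

(ii) $\sum_n\delta_n^2<\infty$.

*Then $\lim_n\|x_n-Tx_n\|$ exists for every sequence generated by (1.2).*

*Proof.* Take $p$ and $S$ from Lemma 3.1, and let $D=\operatorname{conv}\Omega-p$. Since $\|Ax_n\|^2-f(x_n-p)\to0$, we must show that $f(x_n-p)$ converges. In case (ii) this follows from Lemma 3.3(c).

In case (i), by Lemma 3.3(a), it suffices to show that the values of $\|Sy\|$ at critical points form a null set. We may assume $S\ne0$. The rank of $S$ is even, hence at most $4$. Fix $w\ne0$ in the range of $S$, and put $V=\operatorname{ran}S\cap w^\perp$. Then $\dim V\le3$.

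Replace a critical point by a point $y$ of its orbit at which $\langle\cdot,w\rangle$ is largest. This preserves criticality and the value of $f$. Differentiating $\langle e^{tS}y,w\rangle$ at $t=0$ gives $Sy\in V$.

Let $y,y'$ be two such critical points, with $Sy=ru$ and $Sy'=r'u'$, where $r,r'>0$ and $u,u'$ are unit vectors of $V$. By (2.1), $r'\langle u,u'\rangle\le r$, and therefore

$$r'-r\le\tfrac12r'\|u-u'\|^2 .$$

By symmetry, $r$ is a function of $u$, and $|r-r'|\le M\|u-u'\|^2$ for a constant $M$. This function is defined on a subset of a sphere of dimension at most two. Lemma 2.4, applied in finitely many bi-Lipschitz charts, completes the proof. ∎

## 4. Steering the Iterates

Fix a skew-symmetric $S\ne0$. Our examples have the form

$$T=\sum_kc_kP_{D_k}-S,$$

where $D_0\supset D_1\supset\cdots$ are admissible and the positive weights $c_k$ have sum one. A very small weight has almost no effect for a long time. Eventually, however, it confines the iterates near $D_k$, where they climb towards a critical point.

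A *state* is a pair $(D,z)$ with $D$ admissible and $z\in D$. Let $U$ be closed and invariant. We call $(D,z)\to(D',z')$ a *move with region $U$* if $D'\subset D$ and there are $\sigma\in(0,1]$ and an open set $W\supset Gz$ such that

(M1) $d_H(D,D')<\sigma$;

(M2) every $\sigma$-chain for $D'$ that starts in $W$ stays in $U$;

(M3) every critical point of $D'$ in $U$ belongs to $Gz'$.

**Lemma 4.1.** *Assume (1.3), $\sum\delta_n^2=\infty$ and $\|S\|\le1/2$, and let $p\in\mathbb R^d$. Suppose that $(D_0,z_0)\to(D_0,z_0)$ is a move, and that $(D_k,z_k)\to(D_{k+1},z_{k+1})$ is a move with region $U_k$ for each $k\ge0$. Then there are a closed ball $C\ni0$ centered at $p$, a $(1+\|S\|)$-Lipschitz pseudocontraction $T:C\to C$, a point $x_0\in C$ and integers $N_0<N_1<\cdots$ such that*

$$x-Tx=S(x-p),\quad x\in p+\bigcap_kD_k, \tag{4.1}$$

*and the sequence (1.2) satisfies*

$$\operatorname{dist}(x_{N_k}-p,Gz_k)\le2^{1-k},\qquad \operatorname{dist}(x_n-p,U_k)\le2^{-k}\quad(N_k\le n\le N_{k+1}). \tag{4.2}$$

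*Proof.* We use coordinates centered at $p$, in which (1.2) reads

$$x_{n+1}=x_n-\delta_n(x_n-Tx_n)-\alpha_n(x_n+p). \tag{4.3}$$

Write $P_j=P_{D_j}$ and $\varepsilon_0=1/2$. We shall choose $0<\varepsilon_j\le2^{-j-1}$ and define, on $\mathbb R^d$,

$$T_k=P_0+\sum_{j=1}^k\varepsilon_j(P_j-P_0)-S .$$

Then $T_k+S$ is a convex combination of $P_0,\dots,P_k$ in which $P_j$ has weight at least $\varepsilon_j$.

*Step 1: the effect of one move.* Let $(x_n)$ satisfy (4.3) for $T_k$, and put $b_n=x_n-(T_k+S)x_n$. Since the sets are nested,

$$\|b_n\|\le\operatorname{dist}(x_n,D_k),\qquad \langle b_n,x_n-q\rangle\ge0\quad(q\in D_k).$$

Let $i\le k$. The convex function $\operatorname{dist}(\cdot,D_i)$ is not increased by any $P_j$, and it vanishes on the range of $P_i$. Hence

$$\operatorname{dist}(x_n-\delta_nb_n,D_i)\le(1-\varepsilon_i\delta_n)\operatorname{dist}(x_n,D_i).$$

If $\operatorname{dist}(x_n,D_0)\le1$, then $x_{n+1}=e^{-\delta_nS}(x_n-\delta_nb_n)+O(\delta_n^2)$. By invariance,

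$$\operatorname{dist}(x_{n+1},D_i)\le(1-\varepsilon_i\delta_n)\operatorname{dist}(x_n,D_i)+M\delta_n^2, \tag{4.4}$$

where $M$ does not depend on $i$, $k$, $x_0$ or the weights.

Consider one of the given moves $(D_i,z_i)\to(D_k,z_k)$, so that $i=k=0$ or $k=i+1$. Let $\sigma,W,U$ be its data, and put $\eta=\sigma-d_H(D_i,D_k)>0$. Suppose that

$$x_N\in W,\qquad \operatorname{dist}(x_N,D_i)<\eta . \tag{4.5}$$

We claim that, if $N$ exceeds a threshold independent of $x_0$ and $\varepsilon_{i+1}$, then

$$x_n\in U\quad(n\ge N),\qquad \operatorname{dist}(x_n,Gz_k)\to0. \tag{4.6}$$

Choose the threshold so that, beyond it, $M\delta_n\le\varepsilon_i\eta$, $\delta_n\le\sigma$, and $\alpha_n\|x+p\|\le\sigma\delta_n^2$ whenever $\operatorname{dist}(x,D_0)\le1$. By (4.4) and induction, $\operatorname{dist}(x_n,D_i)\le\eta$ for $n\ge N$. This tail is therefore a $\sigma$-chain for $D_k$, and it stays in $U$ by (M2).

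By (4.4) for $D_k$ and Lemma 2.2, the tail is an asymptotic chain for $D_k$. By (M3) and Lemma 3.3(a), $f(x_n)$ converges. Lemma 3.3(b) and (M3) now give (4.6).

*Step 2: the initial point.* Each step of (4.3) for $T_0$ is the sum of the invertible linear map $(1-\alpha_n-\delta_n)I-\delta_nS$ and a bounded continuous map. It is onto by Brouwer's theorem. We can thus choose $x_0$ so that $x_N=z_0$ for an $N$ beyond the threshold of the move $(D_0,z_0)\to(D_0,z_0)$.

Write $x_n^k$ for the iterates of $T_k$ starting at this $x_0$. By Step 1, $\operatorname{dist}(x_n^0,Gz_0)\to0$.

*Step 3: the weights.* Suppose that $\operatorname{dist}(x_n^k,Gz_k)\to0$, and consider the move to $(D_{k+1},z_{k+1})$. Choose $N_k$ beyond its threshold and all the preceding $N_i$, such that $x^k_{N_k}$ satisfies (4.5) and has distance less than $2^{-k}$ from $Gz_k$.

These are open conditions. For sufficiently small $\varepsilon_{k+1}$ they hold for $x_{N_k}^{k+1}$ as well, and

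$$\|x_n^{k+1}-x_n^k\|\le2^{-k},\quad n\le N_k .$$

By Step 1, $x_n^{k+1}\in U_k$ for $n\ge N_k$, and $\operatorname{dist}(x_n^{k+1},Gz_{k+1})\to0$. This completes the induction.

The maps $T_k$ converge uniformly to a map $T$, whose iterates satisfy $\|x_n-x_n^{k+1}\|\le2^{-k}$ for $n\le N_{k+1}$. This gives (4.2), and (4.1) is clear. Since $T+S$ is nonexpansive and $S$ is skew-symmetric, $T$ is a $(1+\|S\|)$-Lipschitz pseudocontraction. Finally, $\|Tx\|\le\max_{q\in D_0}\|q\|+\|x\|/2$. Thus $T$ preserves every sufficiently large ball centered at the new origin, and we take one containing $x_0$ and $-p$. ∎

The next two lemmas supply moves.

**Lemma 4.2.** *Let $D$ be admissible, let $\Gamma\subset D$ be nonempty, compact and invariant, and let $U$ be its closed $\rho$-neighborhood, $\rho>0$. Suppose that every ascent curve of $D$ in $U$ which starts in $\Gamma$, or is defined on $(-\infty,0]$, ends in $\Gamma$. Then there is $\sigma\in(0,1]$ with the following property: if $D'$ is admissible and $d_H(D,D')\le\sigma$, every $\sigma$-chain for $D'$ that starts within $\sigma$ of $\Gamma$ stays in $U$.*

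*Proof.* Otherwise, take counterexamples with $\sigma_j\to0$ and stop each at its first exit from $U$. Their step lengths tend to zero. Lemma 3.2 gives an ascent curve $y$ in $U$, defined on $[-\ell,0]\cap\mathbb R$, with $\operatorname{dist}(y(0),\Gamma)=\rho$. If $\ell<\infty$, then $y(-\ell)\in\Gamma$. Whether $\ell$ is finite or infinite, this contradicts the hypothesis. ∎

Call $z$ *generic* if it has a nonzero component in each eigenspace of $Q$ belonging to a positive eigenvalue. For a compact invariant set $R$, write $R\prec z$ if

$$\langle Sz,Sw\rangle<\|Sz\|^2,\quad w\in R .$$

This holds, in particular, if $f<f(z)$ on $R$.

**Lemma 4.3.** *Let $z$ be generic and let $R\prec z$. There is $\rho>0$ with the following property. Suppose that $\|\tilde z-z\|\le\rho$, that $D$ is admissible, and that $\tilde z\in D\subset\operatorname{conv}(G\tilde z\cup R)$. Then every $y\in D\setminus G\tilde z$ with $\operatorname{dist}(y,Gz)\le\rho$ is noncritical and satisfies $f(y)<f(\tilde z)$.*

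*Proof.* On an eigenspace of $Q$ with eigenvalue $\omega^2>0$, the map $S/\omega$ is a complex structure and $G$ acts by complex scalars. Since $z$ is generic, $g\mapsto gSz$ is an injective immersion of $G$. Thus

$$g\mapsto\langle Sz,gSz\rangle=\|Sz\|^2-\tfrac12\|gSz-Sz\|^2$$

has a unique maximum point, which is nondegenerate. Uniqueness persists under $C^2$-small perturbations.

By invariance we may assume $\|y-z\|\le\rho$. For small $\rho$, the functional $\langle Sy,S\,\cdot\rangle$ has a unique maximizer $q$ on $G\tilde z$ and takes smaller values on $R$. Hence $q$ is its unique maximizer on $D$. As $y\ne q$,

$$\|Sy\|^2<\langle Sy,Sq\rangle\le\|Sy\|\,\|S\tilde z\|.\qquad ∎$$

**Lemma 4.4.** *Let $(D_s,z_s)$, $0\le s\le1$, be a continuous family of states, with $D_s$ decreasing and each $z_s$ generic. Suppose that for each $s$ there is $R\prec z_s$ such that $D_t\subset\operatorname{conv}(Gz_t\cup R)$ for all $t\in[s,1]$ near $s$. Then $(D_0,z_0)\to(D_0,z_0)$ is a move. Moreover, for each $\eta>0$, finitely many moves lead from $(D_0,z_0)$ to $(D_1,z_1)$, with regions within $\eta$ of $\bigcup_sGz_s$.*

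*Proof.* Fix $s$. Take $\rho\le\eta$ as in Lemma 4.3, and let $U$ be the closed $\rho$-neighborhood of $Gz_s$. An ascent curve of $D_s$ in $U$ defined on $(-\infty,0]$ has its cluster points at $-\infty$ in $Gz_s$, by Lemmas 2.1 and 4.3. Such a curve, like one starting in $Gz_s$, satisfies $f\circ y\ge f(z_s)$. It therefore lies in $Gz_s$ by Lemma 4.3.

Take $\sigma$ from Lemma 4.2, and let $W$ be the open $\sigma$-neighborhood of $Gz_s$. If $t\le s\le t'$ are close enough to $s$, then $(D_t,z_t)\to(D_{t'},z_{t'})$ is a move with region $U$. Indeed, (M1) follows from continuity, (M2) from Lemma 4.2, and (M3) from Lemma 4.3. By Cousin's covering lemma, $[0,1]$ has a finite partition into such intervals $[t,t']$. ∎

**Remark 4.5.** For a bounded sequence $(v_j)$, put

$$R_j=\overline{\bigcup_{i\ge j}Gv_i},\qquad E_j=\operatorname{conv}R_j. \tag{4.7}$$

Suppose that $f$ decreases strictly along $[v_j,v_{j+1}]$, and that every point $z$ of this segment is generic and satisfies $R_{j+2}\prec z$. Then Lemma 4.4 leads from $(E_j,v_j)$ to $(E_{j+1},v_{j+1})$. To see this, take $z_s=(1-s)v_j+sv_{j+1}$ and $D_s=\operatorname{conv}(Gz_s\cup R_{j+1})$. Use $R=R_{j+1}$ for $s<1$ and $R=R_{j+2}$ for $s=1$.

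## 5. The Limit Sets and Their Characterization

One further restriction is needed when all cluster points are fixed points.

**Lemma 5.1.** *In the setting of Lemma 3.1, suppose that $d\ge2$, that $T$ is Lipschitz, and that $\Omega\subset Fix(T)$. Then the affine hull of $\Omega$ has dimension at most $d-2$.*

*Proof.* Suppose that $D=\operatorname{conv}\Omega$ has dimension at least $d-1$. Fix $q$ in its relative interior. Then $D$ contains a $(d-1)$-dimensional ball with center $q$, radius $\rho>0$ and unit normal $\nu$. Write

$$Ax_n=h_n+c_n\nu\quad(h_n\perp\nu),\qquad \zeta_n=\langle x_n-q,\nu\rangle,\qquad F_n=\langle Ax_n,x_n-q\rangle .$$

Monotonicity gives $\langle Ax_n,x_n-q'\rangle\ge0$ for $q'\in D$. Since $F_n=c_n\zeta_n+\langle h_n,x_n-q\rangle$, we get

$$\rho\|h_n\|\le F_n,\qquad |c_n\zeta_n|\le MF_n. \tag{5.1}$$

Here and below, constants may depend on $q$.

Let $L>0$ be a Lipschitz constant of $A$. Put $\theta=1/(40L)$ and $r=\max_{x\in C}\|x\|$. Split the large indices into consecutive blocks $I_k$ with $\theta\le\sum_{I_k}\delta_n\le2\theta$. Put $m_k=\max_{I_k}\|Ax_n\|$ and $a_k=\sum_{I_k}\alpha_n$; both tend to zero. We claim that, for large $k$,

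$$m_k^2\le M'\Big(a_k^2+\sum_{I_k}\delta_nF_n\Big). \tag{5.2}$$

This is clear if $ra_k\ge\theta m_k/100$. Otherwise $\|Ax_n-Ax_{n'}\|\le m_k/10$ on $I_k$. If one of the $\|h_n\|$ is at least $m_k/2$, then all of them are at least $2m_k/5$, and (5.2) follows from (5.1).

In the remaining case, $c_n$ has constant sign and $|c_n|\ge2m_k/5$ on $I_k$. Thus

$$|\zeta_n-\zeta_{n'}|\ge\tfrac25m_k|t_n-t_{n'}|-\theta m_k/100,\quad n,n'\in I_k .$$

For large $k$, the indices with $|\zeta_n|\le\theta m_k/20$ therefore contribute at most $\theta/2$ to $\sum_{I_k}\delta_n$. At the other indices, $MF_n\ge\theta m_k^2/50$. This proves (5.2).

Now sum over $I_k$ the inequality

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-2\delta_nF_n-2\alpha_n\langle x_n,x_n-q\rangle+2\delta_n^2\|Ax_n\|^2+2r^2\alpha_n^2 .$$

The terms $2\delta_n^2\|Ax_n\|^2$ add up to $o(m_k^2)$ and are absorbed by means of (5.2). Also, the diameter of $\{x_n:n\in I_k\}$ tends to zero. With $n_k=\min I_k$ and $u_k=\|x_{n_k}-q\|^2$, we obtain

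$$u_{k+1}\le(1-2a_k)u_k+2a_k\big(\langle q,q-x_{n_k}\rangle+o(1)\big).$$

The set of cluster points of $(x_{n_k})$ is again $\Omega$.

If $\sum a_k<\infty$, then $u_k$ converges, so all points of $\Omega$ are equidistant from $q$. Letting $q$ tend to a point of $\Omega$ shows that $\Omega$ is a singleton. If $\sum a_k=\infty$, Lemma 2.2 gives

$$\max_{x\in\Omega}\|x-q\|^2\le\max_{x\in D}\langle q,q-x\rangle .$$

Letting $q\to P_D0$ again shows that $\Omega$ is a singleton. Both cases contradict $\dim D\ge d-1\ge1$. ∎

**Theorem 5.2.** *Let $2\le d\le5$. Fix parameters satisfying (1.3) and $\sum\delta_n^2=\infty$. For $K\subset\mathbb R^d$, the following are equivalent.*

(i) *$K$ is the set of cluster points of (1.2) for some compact convex set $C\ni0$, some Lipschitz pseudocontraction $T:C\to C$ and some $x_0\in C$.*

(ii) *$K$ is a continuum, and there are $p\in\mathbb R^d$ and a skew-symmetric $S\ne0$ such that $e^{tS}(K-p)=K-p$ for all $t$ and $\|S(x-p)\|$ is constant on $K$.*

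*The implication* (ii) $\Rightarrow$ (i) *holds for every $d\ge2$.*

*Proof.* Assume (i), and take $p,S$ from Lemma 3.1. By Theorem 3.4, $\|S(x-p)\|=\|x-Tx\|$ is constant on $K$. If $S=0$, then $K\subset Fix(T)$. Lemma 5.1 then allows us to replace $S$ by a nonzero skew-symmetric matrix vanishing on $K-p$. Thus (ii) holds.

Assume (ii). Rescale $S$ so that $\|S\|\le1/2$, and let $c$ be the constant value of $\|S(x-p)\|$ on $K$. Put

$$\Sigma=\{\xi\in\operatorname{ran}S:\|S\xi\|=1\},\qquad K'=\{(\xi,\zeta)\in\Sigma\times\ker S:c\xi+\zeta\in K-p\}.$$

The set $K'$ is a continuum: it is homeomorphic to $K$ if $c>0$, and to $\Sigma\times K$ if $c=0$.

The pairs with nongeneric $\xi$ form a finite union of closed submanifolds of codimension at least two. Their removal leaves every connected open subset of $\Sigma\times\ker S$ connected. By traversing successively finer nets in shrinking connected neighborhoods of $K'$, we obtain a piecewise smooth path $(\xi(t),\zeta(t))$, $t\ge0$, with $\xi(t)$ generic and with limit set $K'$.

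The path $(c+e^{-t})\xi(t)+\zeta(t)$ consists of generic points and has limit set $K-p$. Along it, $f=(c+e^{-t})^2$ has negative derivative. Inscribe a sufficiently fine polygon in each smooth piece, with mesh tending to zero as $t\to\infty$. We get a polygonal path of generic points along which $f$ decreases strictly. Both this path and its sequence of vertices $(v_j)$ have limit set $K-p$.

Remark 4.5 applies to every edge. Use it with $\eta=1/(j+1)$ on the $j$th edge, concatenate the moves, and apply Lemma 4.1. By (4.2), $\Omega\subset K$, and $\Omega-p$ meets every orbit in $K-p$. Since $K-p\subset\bigcap_jE_j$, (4.1) gives $x-Tx=S(x-p)$ on $K$. By Lemma 3.1, $\Omega$ is a union of complete solutions of $\dot u=Tu-u$. Hence $\Omega-p$ is invariant under $G$, and $\Omega=K$. ∎

**Example 5.3.** Under the assumptions of Theorem 5.2, the limit sets in $\mathbb R^2$ are the points and the circles. In $\mathbb R^3$ they are the points, the segments, the circles and the lateral surfaces of bounded right circular cylinders. In $\mathbb R^4$ they include the preimage of any continuum under the Hopf fibration.

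For every $d\ge3$, each continuum in $\mathbb R^{d-2}\times\{0\}$ occurs with speed zero. In particular, already in $\mathbb R^3$, Mann's algorithm can diverge although $x_n-Tx_n\to0$.

## 6. Divergence of the Residuals in Dimension Six

Identify $\mathbb R^6$ with $\mathbb C^3$. Write $(\cdot\,|\,\cdot)$ for the Hermitian product, linear in the first variable, and let $Sx=i\omega x$ with $\omega>0$. Then $G$ is the group of unimodular scalars, and every nonzero point is generic. The relation $R\prec z$ means that $|(z|w)|<\|z\|^2$ for $w\in R$. After a linear change of time, ascent curves satisfy $y-\dot y\in N_D(y)$.

The moves of Remark 4.5 lower the speed. The next lemma gives a way to climb back.

**Lemma 6.1.** *Suppose that $0<(z|z')=\|z\|^2<\|z'\|^2$, $R\prec z$ and $R\prec z'$. Put*

$$D_t=\operatorname{conv}\big(G(tz)\cup Gz'\cup R\big),\quad t\ge0 .$$

*For every $t>1$, finitely many moves lead from $(D_t,tz)$ to $(D_0,z')$.*

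*Proof.* The sets $D_t$ shrink as $t$ decreases. We have $Gz'\cup R\prec tz$ for $t>1$, and $Gz\cup R\prec z'$. For small $\varepsilon>0$, Lemma 4.4 therefore leads from $(D_t,tz)$ to $(D_{1+\varepsilon},(1+\varepsilon)z)$, and from $(D_{1-\varepsilon},z')$ to $(D_0,z')$. It remains to show that

$$(D_{1+\varepsilon},(1+\varepsilon)z)\to(D_{1-\varepsilon},z') \tag{6.1}$$

is a move for small $\varepsilon$. Put $\Gamma=G[z,z']$.

We first record the form of the faces near $Gz$. Let $\nu$ be close to $Gz$ and let $t$ be close to $1$. Write $(\nu|z)=\mu g$ and $(\nu|z')=\mu'g'$ with $\mu,\mu'>0$ and $g,g'\in G$. Then $\mu,\mu'$ are close to $\|z\|^2$, and $g'$ is close to $g$. Since $R\prec z$, the only possible maximizers of $\langle\nu,\cdot\rangle$ on $G(tz)\cup Gz'\cup R$ are $gtz$ and $g'z'$. Hence

$$\nu\in N_{D_t}(y)\quad\Longrightarrow\quad y=(1-\lambda)gtz+\lambda g'z'\ \text{ for some }\lambda\in[0,1]. \tag{6.2}$$

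*Step 1: critical points.* We claim that, for $t\le1$ close to $1$, every critical point of $D_t$ in a small closed neighborhood $U$ of $\Gamma$ lies in $Gz'$ or, when $t=1$, in $Gz$.

For $y=z+\lambda(z'-z)$ we have $\langle y,z'-y\rangle=\lambda(1-\lambda)\|z'-z\|^2$. By compactness, it is thus enough to consider critical points near $Gz'$ or near $Gz$. The first case is settled by Lemma 4.3.

In the second case, apply (6.2) with $\nu=y$. The number $(y|z)=((1-\lambda)tg+\lambda g')\|z\|^2$ has phase $g$, so $\lambda=0$ or $g'=g$. After a rotation, $y\in[tz,z']$ and $y\ne z'$. On this segment,

$$\langle y,z'-tz\rangle=t(1-t)\|z\|^2+\lambda\|z'-tz\|^2 .$$

Criticality requires this number to be nonpositive. Hence $t=1$ and $\lambda=0$, as claimed.

*Step 2: curves starting in $\Gamma$.* The vector $z$ is normal to $D_1$ along $[z,z']$, and $z'$ is normal at $z'$. Thus

$$s\mapsto g\big(z+\min\{1,\lambda e^s\}(z'-z)\big)$$

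is an ascent curve for $g\in G$ and $\lambda\in[0,1]$. By (2.3), an ascent curve of $D_1$ which meets $\Gamma$ remains in $\Gamma$.

*Step 3: curves defined on $(-\infty,0]$.* Suppose that such an ascent curve $y$ of $D_1$ lies in $U$ and never meets $\Gamma$. By Lemma 2.1 and Step 1, it approaches $Gz'$ or $Gz$ as $s\to-\infty$. The first alternative contradicts (2.2) and Lemma 4.3.

In the second alternative, $\nu=y-\dot y$ also approaches $Gz$, outside a null set of times. The vectors $z,z'$ are linearly independent over $\mathbb C$. By (6.2) and continuity, for all sufficiently negative times,

$$y=\xi z+\xi'z',\qquad |\xi|+|\xi'|=1 .$$

Here $\xi,\xi'$ are Lipschitz and nonzero, $\xi'\to0$ as $s\to-\infty$, and their phases are $g,g'$ almost everywhere.

It follows that $\nu$ lies in the complex span of $z,z'$. Let $(m_{ij})$ be the inverse of their Gram matrix; it is real and positive definite. The equation $\dot y=y-\nu$ becomes

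$$\dot\xi=\xi-m_{11}\mu g-m_{12}\mu'g',\qquad \dot\xi'=\xi'-m_{21}\mu g-m_{22}\mu'g' .$$

For $J=\operatorname{Im}(\xi\overline{\xi'})$ we obtain

$$\dot J=\Big(2-\frac{m_{11}\mu}{|\xi|}-\frac{m_{22}\mu'}{|\xi'|}\Big)J .$$

The coefficient is at most $-1$ at almost all sufficiently negative times. Since $J$ is bounded as $s\to-\infty$, it vanishes at all sufficiently negative times. As $g'$ is close to $g$, we conclude that $g'=g$. Thus $y$ meets $\Gamma$, a contradiction.

By Steps 2 and 3, Lemma 4.2 applies to $D_1$ and $\Gamma$. It gives (M1) and (M2) for (6.1) when $\varepsilon$ is small, and Step 1 gives (M3). ∎

**Theorem 6.2.** *Let $d\ge6$ and $L>1$. Fix parameters satisfying (1.3) and $\sum\delta_n^2=\infty$. There are an $L$-Lipschitz pseudocontraction $T$ of the closed unit ball of $\mathbb R^d$ and an initial point for which the residuals $\|x_n-Tx_n\|$ of (1.2) do not converge.*

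*Proof.* It suffices to treat $d=6$ and some ball centered at $0$. The general case follows by scaling and by passing to $(x,x')\mapsto(Tx,0)$. Fix $0<\omega\le\min\{1/2,L-1\}$.

*Step 1: an arc of critical points with varying speed.* Take $w:[0,1]\to\mathbb C^2$ from Lemma 2.3, scaled so that $\|w\|\le1/2$. Put

$$u(t)=\frac{(1,w(t))}{\sqrt{1+\|w(t)\|^2}}\in\mathbb C^3 .$$

The products $(u(s)|u(t))$ do not vanish. By the Cauchy–Schwarz inequality,

$$1-|(u(s)|u(t))|^2\ge\frac{\|w(s)-w(t)\|^2}{(1+\|w(s)\|^2)(1+\|w(t)\|^2)}\ge c'|s-t|^{4/5}$$

for some $c'>0$. Therefore the function

$$\frac{-\log|(u(s)|u(t))|}{t-s},\quad 0\le s<t\le1,$$

is positive and continuous, and it tends to infinity as $t-s\to0$. It attains a minimum $\kappa>0$ at some $s_0<t_0$. Multiplying $u$ by a continuous unimodular function, we may assume that $(u(t_0)|u(s_0))>0$.

Define $\gamma(t)=e^{-\kappa t}u(t)$ on $[s_0,t_0]$, and put $b=\gamma(s_0)$ and $a=\gamma(t_0)$. The choice of $\kappa$ gives

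$$|(\gamma(s)|\gamma(t))|\le\min\{\|\gamma(s)\|^2,\|\gamma(t)\|^2\},\qquad (a|b)=\|a\|^2<\|b\|^2. \tag{6.3}$$

*Step 2: the vertices.* Let $\lambda_j=1+2^{-j}$ and $\eta=\|a\|^2/40$. Let $V_j$ be the closed $\eta2^{-j}$-neighborhood of the arc $\lambda_j\gamma$. For $z\in V_j$ and $v\in V_i$ with $i>j$, (6.3) yields

$$\|z\|^2-|(z|v)|\ge\lambda_j(\lambda_j-\lambda_i)\|a\|^2-10\eta2^{-j}\ge2^{-j-2}\|a\|^2 .$$

Consequently,

$$\overline{\bigcup_{i>j}GV_i}\prec z,\quad z\in V_j. \tag{6.4}$$

For each $k\ge0$ there is a polygonal path $\Pi_k\subset V_{2k+1}$ from $\lambda_{2k+1}b$ to $\lambda_{2k+1}a$ along which the norm decreases strictly. Indeed, approximate $u$ uniformly on $[s_0,t_0]$ by a smooth path $\tilde u$ of unit vectors with the same endpoints. Then inscribe a fine polygon in $\lambda_{2k+1}e^{-\kappa t}\tilde u(t)$.

Let $(v_j)$ list, for $k=0,1,\dots$ in turn, the point $\lambda_{2k}b$ followed by the vertices of $\Pi_k$. Define $R_j$ and $E_j$ by (4.7).

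*Step 3: the moves.* We show that finitely many moves lead from $(E_j,v_j)$ to $(E_{j+1},v_{j+1})$.

Suppose first that $[v_j,v_{j+1}]$ is the segment $[\lambda_{2k}b,\lambda_{2k+1}b]$ or an edge of $\Pi_k$, and let $z$ lie on it. The vertices of $\Pi_k$ after $v_{j+1}$ have smaller norm than $z$. All subsequent vertices are covered by (6.4); for the radial segment we also use that $R\prec z$ implies $R\prec tz$ for $t\ge1$. Hence $R_{j+2}\prec z$, and Remark 4.5 applies. This also supplies the initial move $(E_0,v_0)\to(E_0,v_0)$.

In the remaining case, $v_j=\lambda_{2k+1}a$ and $v_{j+1}=\lambda_{2k+2}b$. By (6.3) and (6.4), Lemma 6.1 applies with

$$z=\lambda_{2k+2}a,\qquad z'=\lambda_{2k+2}b,\qquad t=\lambda_{2k+1}/\lambda_{2k+2},\qquad R=R_{j+2}.$$

Concatenate these moves and apply Lemma 4.1 with $p=0$. Since $\lambda_j\to1$, (4.2) shows that $\Omega$ meets both $Ga$ and $Gb$. These orbits lie in every $E_j$. By (4.1), the residuals therefore have the two distinct cluster values $\omega\|a\|$ and $\omega\|b\|$. ∎

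Theorems 3.4 and 6.2 together give the announced criterion.

**Corollary 6.3.** *Fix $d$ and parameters satisfying (1.3). The residuals of (1.2) converge for every compact convex set $C\subset\mathbb R^d$ containing $0$, every Lipschitz pseudocontraction $T:C\to C$ and every $x_0\in C$ if and only if $d\le5$ or $\sum\delta_n^2<\infty$.*

**Remark 6.4.** For $d\ge6$, Lemma 3.1 gives necessary conditions on limit sets and Theorem 5.2 gives sufficient ones, but we do not have a complete list. We have also not treated nonvanishing steps, or the borderline case in which $\alpha_n$ is comparable to $\delta_n^2$.
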